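# Economic control of Lipschitz plants from cost measurements alone: optimal regret under a reachability condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies economic control when the cost is the only measured signal, without any observability, genericity or analyticity assumption. The plant is Lipschitz on a compact invariant set, and random inputs are assumed to reach every positive-measure subset of some ball of states. For continuously differentiable plants, approximate reachability of a ball suffices. We prove that an exact predictor of the cost, or *oracle*, exists on a set of states of positive measure, and that such a partial oracle is enough for control. A single randomized controller, which knows neither the model nor its order, almost surely attains the best average cost that state feedback can guarantee from every initial state. If an equilibrium can be reached in finite time from every state, the expected regret with respect to it over $T$ steps is $O(T/\log T)$, and perturbations of size $\eta$ add $O(T/\log(1/\eta))$. Both orders are shown to be optimal, even for strictly dissipative plants. Average optimality can fail for deterministic controllers, and for costs that are Hölder of any given exponent below one, even if the model is known.

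## 1. Introduction

Economic model predictive control minimizes the operating cost of a plant directly. If the model is known and the state is measured, strict dissipativity and reachability yield optimal average performance and convergence to the best equilibrium [1, 2]. Data-based versions replace the model by recorded trajectories; see [3] for linear plants with an unknown cost.

Manzano, Muñoz de la Peña and Limon [4] asked whether the state measurement can also be given up, so that the operator discloses only the economic cost. They predict the cost from past inputs and costs by a function called an oracle, and they design stabilizing predictive controllers on it. The existence of their oracle rests on a generic observability theorem [5], and their nominal analysis assumes that the closed loop uses only inputs for which the oracle is exact. This leaves open whether the cost suffices for a given plant, which need not be observable.

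Neighbouring results do not settle the question. Delay embedding theorems apply to typical systems or typical outputs [5, 6, 7]. Results for every member of a class are available under polynomial or analytic structure [8, 9]. The output feedback designs of [10, 11, 12] use a known model together with observability or special structure. Extremum seeking can practically stabilize unstable plants from the cost, under Lyapunov conditions on an averaged system [13]. Regret bounds for Lipschitz problems use the state [14, 15]. In partially observed decision processes one competes with policies that have the same limited information [16].

In this paper we show that Lipschitz continuity and a reachability condition (Assumptions 1 and 2 below) are enough to compete with *state feedback* in average cost. The results are as follows.

1. Every Lipschitz plant has, inside any ball of states, a set of positive measure on which one probing word determines all future costs under all inputs (Theorem 1).
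2. With this oracle, the state converges almost surely to the optimal equilibrium, provided that it is reachable in finite time and the plant is strictly dissipative (Theorem 2).
3. Without the oracle or the model, one controller attains the state-feedback average cost. Its regret with respect to an equilibrium reachable in finite time is $O(T/\log T)$, in every dimension (Theorem 3).
4. This rate and the dependence on perturbations are optimal. Randomization is necessary, and Lipschitz continuity cannot be relaxed to Hölder continuity (Theorems 4–7).

A partial oracle suffices because the measured signal is also the objective. The controller scrambles the state and bets that the oracle is valid. While the measured costs follow the prediction, they are as good as planned, whether or not the bet was right. When they cease to do so, it starts again. A wrong bet therefore has bounded cost, and a right one pays for as long as the prediction lasts.

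Several ingredients are borrowed. Choosing an experiment of maximal rank is classical for smooth systems [17], and the probing word plays the role of a homing sequence [18]. Random inputs replace resets as in [16]. The selection among candidate controllers follows [19, 20] and uses the bandit algorithm of [21]. The lower bounds use the entropy balance behind data-rate theorems [22], and the observation of [23] that an unknown Lipschitz function acts as a disturbance proportional to the distance from the states already visited.

Section 2 states the problem and Section 3 constructs the oracle. Section 4 derives controllers from it, and Section 5 treats unknown and perturbed plants. Section 6 proves the lower bounds in a case study. The appendix contains the geometric lemma on which the oracle rests.

### Notation

A word is a finite sequence of inputs, and $wv$ is the concatenation of $w$ and $v$. The Lebesgue measure of a set $G$ is $|G|$, and $\#A$ is the cardinality of $A$. Vectors of costs carry the maximum norm. A $\mathcal K$-function is continuous, strictly increasing and zero at zero. The letter $c$ denotes positive constants that may change from line to line.

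## 2. Problem formulation

We consider the plant

$$x(k+1)=f(x(k),u(k)),\qquad \ell(k)=\ell(x(k),u(k)). \tag{1}$$

The state lies in a compact subset $\mathcal X$ of $\mathbb R^n$ or of the torus $\mathbb R^n/\mathbb Z^n$. The input lies in a compact set $\mathcal U\subset\mathbb R^m$. We fix a Borel probability measure $\mu$ whose support is $\mathcal U$.

**Assumption 1.** The maps $f:\mathcal X\times\mathcal U\to\mathcal X$ and $\ell:\mathcal X\times\mathcal U\to\mathbb R$ are Lipschitz.

We write $L\ge2$ for a common Lipschitz constant, and $\ell_{\max}=\max|\ell|$.

**Assumption 2.** There is an open ball $O\subset\mathcal X$ for which one of the following holds.

(a) For every $x\in\mathcal X$ and every Borel set $G\subset O$ with $|G|>0$, independent inputs with law $\mu$ take $x$ into $G$ at some time with positive probability.

(b) The maps $f$ and $\ell$ are $C^1$ in $x$ on a neighbourhood of $\mathcal X$, and the states reachable from each $x\in\mathcal X$ are dense in $O$.

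**Remark 1.** The usual controllability hypotheses of economic control imply (a). Let $\mu$ be uniform on a box $\mathcal U$. Suppose that every state can be steered arbitrarily close to an equilibrium $(x_s,u_s)$ with $u_s$ interior, and that $f$ is $C^1$ near it with controllable linearization. For initial states near $x_s$, the map from $n$ inputs near $u_s$ to the final state is a submersion that covers a fixed ball $O$. Preimages of positive-measure subsets of $O$ therefore have positive measure.

### 2.1. Economic performance

The best average cost that can be guaranteed from every initial state, when the model and the state are known, is

$$\ell^*=\sup_{x(0)\in\mathcal X}\ \inf_{u(\cdot)}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\ell(k).$$

Some of the results use one or both of the following standard conditions.

**Assumption 3.** There is an equilibrium $(x_s,u_s)$ such that every state can be steered to $x_s$ in finitely many steps. Its cost is $\ell_s=\ell(x_s,u_s)$.

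**Assumption 4.** There are a bounded function $\lambda$ and a $\mathcal K$-function $\rho$ such that, on $\mathcal X\times\mathcal U$,

$$\ell(x,u)-\ell_s+\lambda(x)-\lambda(f(x,u))\ge\rho(\|x-x_s\|)+\rho(\|u-u_s\|). \tag{2}$$

Together they give $\ell^*=\ell_s$.

### 2.2. Cost feedback

A *cost-feedback controller* chooses $u(k)$ as a measurable function of the past inputs, the readings $y(0),\dots,y(k-1)$, and its own random numbers. In nominal conditions $y(k)=\ell(k)$. Under *perturbations of level $\eta$*, the state stays in $\mathcal X$ and

$$\|x(k+1)-f(x(k),u(k))\|\le\eta,\qquad |y(k)-\ell(k)|\le\eta .$$

The perturbations may be chosen by an adversary who knows the controller and the trajectory so far, but not the controller's future random numbers.

## 3. The oracle

For a word $v$ of length $k$, let $\varphi(x,v)$ be the state reached from $x$ in (1), and let $Y(x,v)\in\mathbb R^k$ be the vector of costs incurred.

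The oracle of [4] has memory $2n$ and is valid for all states. For such an oracle, the genericity of the plant in [5] cannot be replaced by the Morse property of the cost. Take $f(x,u)=(x+u)/2$ and $\ell=\cos4\pi x$, with $\mathcal X=\mathcal U=[-1,1]$. Under any input, the states $x$ and $x+1$ give equal costs at times $0$ and $1$, and opposite costs at time $2$.

We therefore look for an oracle that is valid on part of the state space only. It is essential that this part does not depend on the prediction horizon.

**Theorem 1 (Existence of the oracle).** *Let Assumption 1 hold, and let $O\subset\mathcal X$ be an open ball. There are a nonempty word $w$, a compact set $G\subset O$ with $|G|>0$, and a function $\mathcal O$ such that*

$$Y(\varphi(x,w),v)=\mathcal O\big(Y(x,w),v\big)\qquad\text{for all }x\in G\text{ and all words }v. \tag{3}$$

*On $Y(G,w)\times\mathcal U^k$, the function $\mathcal O$ is continuous, and it is Lipschitz in its first argument with constant $cL^k$, where $c$ does not depend on $k$. If $f$ and $\ell$ are $C^1$ in $x$, then $G$ can be chosen with nonempty interior.*

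*Proof.* Each map $Y(\cdot,v)$ is Lipschitz, hence differentiable almost everywhere in $O$. Let $r\le n$ be the largest integer such that, for some word $w$, the derivative of $Y(\cdot,w)$ has rank $r$ on a subset of $O$ of positive measure. If $r=0$, all these maps are constant on $O$ and the claim is immediate.

Otherwise, fix such a word $w$. Select $r$ components of $Y(\cdot,w)$ whose derivatives are independent on a set of positive measure, and call them $\Psi$. Let $h$ be any component of $Y(\cdot,wv)$. The components of $\Psi$ are also components of $Y(\cdot,wv)$, so the maximality of $r$ gives

$$\operatorname{rank}D(\Psi,h)\le r\quad\text{almost everywhere in }O.$$

Apply Lemma A of the appendix to these functions $h$, with $v$ ranging over the words on a countable dense subset of $\mathcal U$. It provides $G$ and a Lipschitz map $\sigma:\Psi(G)\to O$ such that

$$Y(x,wv)=Y\big(\sigma(\Psi(x)),wv\big),\qquad x\in G .$$

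By continuity this holds for every word $v$. Since $\Psi(x)$ is a subvector of $Y(x,w)$, the last entries of the right-hand side define $\mathcal O$. Its regularity follows from that of $\sigma$, $f$ and $\ell$. ∎

## 4. Oracle-based economic predictive control

The controller cannot tell whether the state is in $G$, but it can put the state there with a probability bounded away from zero. An *$N$-reset* consists of drawing $\tau$ uniformly from $\{0,\dots,N\}$ and applying $\tau$ independent inputs with law $\mu$.

Call a compact set $G\subset O$ *large* if it has positive measure in case (a) of Assumption 2, or nonempty interior in case (b). If a large set is a countable union of compact sets, then one of them is large. In case (b) this is Baire's theorem.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $G$ be large. There are $N\ge1$ and $p>0$ such that an $N$-reset takes every state of (1) into $G$ with probability at least $p$.*

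*Proof.* The argument is standard for Feller chains [24, Ch. 6]. Let $P_k(x,A)$ be the probability of being in $A$ after $k$ random inputs. By Fatou's lemma, it is upper semicontinuous in $x$ for closed $A$ and lower semicontinuous for open $A$.

We first find an open ball $O'\subset O$ and integers $k,i$ with $P_k(\cdot,G)\ge1/i$ on $O'$. In case (b), take $O'\subset G$ and $k=0$. In case (a), the closed sets $\{P_k(\cdot,G)\ge1/i\}$ cover $O$, and Baire's theorem applies.

In both cases, each $x$ has $P_j(x,O')>0$ for some $j$. By lower semicontinuity and compactness, there are $N',p'>0$ with $\max_{j\le N'}P_j(x,O')\ge p'$ for all $x$. Take $N=N'+k$ and $p=p'/(i(N+1))$. ∎

### 4.1. Control with an exact oracle

Let Assumptions 1–3 hold, take $w$ and $G$ from Theorem 1, and let $M$ be the length of $w$. For each $i$, consider the states $x\in G$ for which $\varphi(x,w)$ can be steered to $x_s$ in $i$ steps. These sets are compact and cover $G$. Replace $G$ by a large one, with index $i=N_s$, and take $N,p$ from Lemma 1.

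The controller repeats the following episode.

1. Apply an $N$-reset.
2. Apply $w$ and record the vector $z$ of readings. If $z\notin Y(G,w)$, end the episode.
3. Minimize the sum of the entries of $\mathcal O(z,v)$ over $v\in\mathcal U^{N_s}$. The terminal constraint is that the oracle predicts the cost $\ell_s$ at all later steps when $v$ is followed by the constant input $u_s$.
4. Apply the minimizer. Then apply $u_s$ until a reading differs from $\ell_s$, which ends the episode.

The problem in step 3 is feasible by the choice of $G$. Its feasible pairs $(z,v)$ form a compact set, so a minimizer can be selected measurably.

**Theorem 2.** *Under Assumptions 1–3, in nominal conditions and from every initial state, the expected number of times $k$ with $(u(k),\ell(k))\ne(u_s,\ell_s)$ is at most $(N+M+N_s+1)/p$. If Assumption 4 also holds, then $x(k)\to x_s$ almost surely.*

*Proof.* Each episode contains at most $N+M+N_s+1$ such times, whether or not the oracle is valid. If the reset ends in $G$, then by (3) the episode never ends. This has conditional probability at least $p$, so the expected number of episodes is at most $1/p$.

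It follows that $\sum_k|\ell(k)-\ell_s|<\infty$ almost surely. Summing (2) then gives $\sum_k\rho(\|x(k)-x_s\|)<\infty$. ∎

### 4.2. Control with a finite table

To learn the controller, we replace it by a finite object. For each integer $\nu\ge1$, fix a $1/\nu$-net $\mathcal U_\nu\subset\mathcal U$ with at most $c\nu^m$ points, and a map that rounds inputs to it.

**Definition 1 (Mode).** A *mode* consists of positive integers $N,M,K,\nu,H,N_c$ with $N_c\le H$, a word $\hat w\in\mathcal U_\nu^M$, and a *target* $q\in\nu^{-1}\mathbb Z$.

- Its *contexts* are the points of $(\nu^{-1}\mathbb Z\cap[-K,K])^M$.
- Its *plans* are the words in $\mathcal U_\nu^H$ that are constant from the $N_c$-th letter on.
- Its *size* is the largest of $N,M,K,\nu,H,|q|,(\#\mathcal U_\nu)^M$, the number of contexts and the number of plans.

An *episode* of the mode applies an $N$-reset and then $\hat w$. It rounds the $M$ readings obtained during $\hat w$ to a nearest context, and then applies a plan. It ends early as soon as the running sum of $y(k)-q$ over the episode exceeds $K$. The final value of this sum is the *balance* of the episode.

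**Definition 2 (Sound mode).** A mode is *sound at level $\eta$* if $K\ge\ell_{\max}+\eta$ and there is a table, assigning a plan to each context, for which the expected balance is at most zero from every state and under all perturbations of level $\eta$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\ell^*<q_0\le\ell^*+1$. There are constants $c,H_0$ and $\Gamma>1$ such that, for every $H\ge H_0$, some mode with target $q\le q_0+c/H$ is sound at level $\Gamma^{-H}$. Under Assumption 3 the same holds with $q_0=\ell_s$, and the mode can be chosen with size at most $\Gamma^H$.*

*Proof.* First we fix the constants that do not depend on $H$. Take $w,G$ from Theorem 1, and let $M$ be the length of $w$. For an integer $C$, consider the states $x\in G$ that admit an infinite input sequence $v_x$ such that, along $wv_x$,

$$\sum_{k<t}\big(\ell(k)-q_0\big)\le C\qquad\text{for all }t\ge0. \tag{4}$$

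This set is compact, because $\mathcal U^{\mathbb N}$ is compact. Since $q_0>\ell^*$, these sets cover $G$. Replace $G$ by a large one.

In the case $q_0=\ell_s$, use instead the set $G$ of Section 4.1. Let $v_x$ steer $\varphi(x,w)$ to $x_s$ in $N_s$ steps and then equal $u_s$. Again (4) holds with a common $C$.

Take $N,p$ from Lemma 1, and put

$$B=2\ell_{\max}+3,\qquad K=\lceil NB+C+1\rceil .$$

Given $H$, let $\nu=\Gamma^H$, with an integer $\Gamma\ge2$ chosen below, and let $\hat w$ be the rounding of $w$. Take $N_c=H$ in the first case and $N_c=N_s+1$ in the second. Let $q$ be the least element of $\nu^{-1}\mathbb Z$ with

$$q-q_0\ge\frac{K+B}{pH}. \tag{5}$$

Consider perturbations of level $1/\nu$. For large $H$ we have $|y(k)-q|\le B$, so the stopping rule bounds every balance by $K+B$.

Call an episode *lucky* if its reset inputs would take the unperturbed plant to a state $x\in G$. This has probability at least $p$. In a lucky episode, suppose that the plan is the rounding of a word $v\in\mathcal U^H$. By Assumption 1, the context is within $c_1/\nu$ of $Y(x,w)$, and the readings after the reset are within $c_1L^H/\nu$ of $Y(x,wv)$. Here $c_1$ does not depend on $H$ or $\nu$.

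Now we define the table. For each context, choose if possible a state $x'\in G$ with $Y(x',w)$ within $c_1/\nu$ of it, and assign the rounding of the first $H$ letters of $v_{x'}$. Assign arbitrary plans to the other contexts.

In a lucky episode such an $x'$ exists, and $\|Y(x,w)-Y(x',w)\|\le2c_1/\nu$. By Theorem 1, each reading after the reset is then within $c_2L^H/\nu$ of the corresponding nominal cost from $x'$ along $wv_{x'}$. Choose $\Gamma$ so that

$$(M+H)\,c_2L^H\le\Gamma^H\qquad\text{for all }H\ge1.$$

By (4), the running sum $t$ steps after the reset is at most $NB+C+1-(q-q_0)t$. A lucky episode is therefore not stopped early, and its balance is at most $K-(q-q_0)H$. The expected balance is at most

$$K+B-p(q-q_0)H,$$

which is nonpositive by (5).

In the second case $N,M,K$ and $N_c$ do not depend on $H$, so the size is bounded by a fixed power of $\nu$. Enlarging $\Gamma$ in the statement completes the proof. ∎

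## 5. Viability for unknown and perturbed plants

The controller of this section learns a table for each mode and keeps an account of whether the mode meets its target.

We use the following property of the bandit algorithm Exp3.P [21]; see [25, §3.2] for this form. Suppose there are $A$ actions and $T$ rounds, and let $\delta\in(0,1)$. In each round an opponent, who may use the past, assigns a loss in $[0,1]$ to every action. The algorithm draws an action and sees only its loss. With probability at least $1-\delta$, its total loss exceeds that of the best fixed action by at most

$$6\sqrt{TA\log(A/\delta)}. \tag{6}$$

**The controller.** Time is divided into epochs of lengths $T=2,4,8,\dots$ At the start of an epoch, put $s=T^{1/50}$ and activate all modes of size at most $s$. Give each context of each mode a fresh copy of Exp3.P, with the plans as actions, horizon $T$ and $\delta=T^{-5}$. Until the epoch ends, proceed as follows.

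1. Run an episode of an active mode with the least target. The plan is drawn by the copy attached to the observed context. Its loss is the balance, rescaled from $[-6s^2,6s^2]$ to $[0,1]$.
2. The *account* of a mode is the sum of $y(k)-q$ over all steps of the epoch spent in it. Deactivate the mode, and interrupt its episode, as soon as its account exceeds $T^{3/4}$ or a reading satisfies $|y(k)|>K$.
3. If no mode is active, apply a fixed input.

An episode has at most $3s$ steps, so the balance of an uninterrupted episode lies in the stated interval. The controller depends only on $\mathcal U$ and $\mu$.

**Lemma 2.** *There is an absolute constant $T_0$ with the following property. Consider an epoch of length $T\ge T_0$ under perturbations of level $\eta\le1$. Suppose that some mode of size at most $s$, with target $q$, is sound at level $\eta$. Then, with probability at least $1-T^{-2}$, every initial segment of the epoch satisfies*

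$$\sum\big(y(k)-q\big)\le cT^{0.93},$$

*where $c$ depends only on $\ell_{\max}$.*

*Proof.* We first show that the sound mode is unlikely to be deactivated. Its readings satisfy $|y(k)|\le K$, so only its account matters.

Fix the adversary's random numbers. At the moment a plan is drawn, every plan then has a well-defined balance, namely the one it would produce. If the last episode is interrupted, complete it fictitiously. Let $b_j$ be the balance of the mode's $j$-th episode, and let $b_j^*$ be the balance that the table of Definition 2 would produce in it. The two agree if the episode ends before a plan is drawn.

Apply (6) to each context and each initial segment of the episodes, setting all later losses to zero. There are at most $sT$ such pairs. With probability at least $1-sT^{-4}$, for all $i$,

$$\sum_{j\le i}(b_j-b_j^*)\le72s^3\sqrt{Ts\log(sT^5)} .$$

Each $b_j^*$ has nonpositive expectation given the history before its episode, and $|b_j^*|\le6s^2$. By Azuma's inequality, with probability at least $1-T^{-3}$, for all $i$,

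$$\sum_{j\le i}b_j^*\le12s^2\sqrt{8T\log T}.$$

Both bounds are $O(T^{0.6})$, and an unfinished episode adds at most $6s^2$ to the account. For $T\ge T_0$, the mode therefore stays active with probability at least $1-T^{-2}$.

On this event every step is spent in a mode with target at most $q$. Hence $\sum(y(k)-q)$ is at most the sum of all accounts. There are at most $s^6$ choices of the six integers, $3s^2$ of the target and $s$ of $\hat w$, so at most $3s^9$ modes. Each account is at most $T^{3/4}+\ell_{\max}+1+s$. Finally, $s^9T^{3/4}=T^{0.93}$. ∎

**Theorem 3.** *For every plant satisfying Assumptions 1 and 2, and every initial state, the controller above has the following properties.*

*(i) In nominal conditions, almost surely,*

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\ell(k)\le\ell^* .$$

*For each $\varepsilon>0$ there is $\eta>0$ such that the same holds with $\ell^*+\varepsilon$ under all perturbations of level $\eta$.*

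*(ii) Let Assumption 3 also hold. There is a constant $c$, depending on the plant, such that for all $T\ge2$ and all perturbations of level $\eta\le1/2$,*

$$\mathbb E\sum_{k<T}\big(\ell(k)-\ell_s\big)\le c\,T\left(\frac1{\log T}+\frac1{\log(1/\eta)}\right). \tag{7}$$

*The last term is absent if $\eta=0$.*

*(iii) Under Assumptions 1–4 and in nominal conditions,*

$$\frac1T\,\mathbb E\sum_{k<T}\rho(\|x(k)-x_s\|)\le\frac c{\log T}.$$

*Proof.* (i) Proposition 1 gives a mode with target at most $\ell^*+\varepsilon/2$ that is sound at some positive level $\eta\le\min(1,\varepsilon/2)$. It is activated in all sufficiently long epochs. By the Borel–Cantelli lemma, the conclusion of Lemma 2 holds in all but finitely many epochs. Since $\ell(k)\le y(k)+\eta$, the bound $\ell^*+\varepsilon$ follows. In nominal conditions, let $\varepsilon$ tend to zero along a sequence.

(ii) For an epoch of length $T$, let $H$ be the largest integer with $\Gamma^H\le\min(T^{1/50},1/\eta)$. If $H\ge H_0$ and $T\ge T_0$, Proposition 1 and Lemma 2 bound the expected sum of $\ell(k)-\ell_s$ over any initial segment by

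$$T(c/H+\eta)+cT^{0.93}+2\ell_{\max}T^{-1}.$$

This is at most the right-hand side of (7). If $H<H_0$ or $T<T_0$, the bracket in (7) is bounded below, and the same bound is trivial. Summing over the epochs gives (7).

(iii) Sum (2) and use (7). ∎

## 6. Case study

This section shows, on one family of scalar plants, that Theorem 3 cannot be improved in several respects.

### 6.1. The plant

Let $\mathcal X=\mathbb R/\mathbb Z$, with $\|x\|$ the distance to $0$, and let $\mu$ be uniform on $\mathcal U=[-\frac12,\frac12]$. For an integer $a\ge4$, consider

$$x^+=ax+u+g(x),\qquad \ell(x,u)=\psi(4a\|x\|-1)+u^2. \tag{8}$$

The function $\psi$ is continuous and nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. The function $g$ is $1$-Lipschitz and vanishes on the arc

$$I=\{x:\|x\|\le1/(4a)\}.$$

A uniform input makes $x^+$ uniform, and every state can be sent to $0$ in one step. So Assumptions 2(a) and 3 hold, with $x_s=u_s=\ell_s=0$.

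Assumption 4 holds with $\lambda(x)=-\|x\|^2/2$ and $\rho(t)=t^2/2$. This is clear when $\|x\|\ge1/(2a)$, where $\psi=1$. Otherwise $\|x^+\|\ge3\|x\|-|u|$, which gives $\|x^+\|^2\ge\frac92\|x\|^2-u^2$ and hence (2).

### 6.2. Deterministic controllers

**Theorem 4.** *Let $g=0$ and let $\psi$ be smooth. For every deterministic cost-feedback controller, there is an initial state of (8) such that $\ell(k)\ge1$ for all $k$.*

*Proof.* Feed the controller the readings $1+u(k)^2$. This defines an input sequence. Each map $x\mapsto ax+u(k)$ sends the closed arc $\{\|x\|\ge1/(2a)\}$ onto the circle. By compactness, some trajectory with these inputs stays in that arc forever. It produces exactly the assumed readings. ∎

**Remark 2.** Assumption 2 cannot be dropped from Theorem 3 either. Take $x^+=4x$, $\mathcal U=[-1,1]$ and $\ell=(u-\chi(x))^2$. Here $\chi$ is smooth, takes values in $[-1,1]$, and equals $1$ and $-1$ on two disjoint closed arcs of length $1/4$. Then $\ell^*=0$. The initial state can be drawn so that the values $\chi(x(k))$ are independent fair signs. Every cost-feedback controller then has $\mathbb E\,\ell(k)\ge1$.

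### 6.3. Hölder costs

**Theorem 5.** *For every $\alpha\in(0,1)$, there is a plant (8), with $g=0$ and an $\alpha$-Hölder cost, and a constant $c>0$ with the following property. If $x(0)$ is uniform, every cost-feedback controller satisfies*

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\ell(k)\ge c .$$

In particular, no randomized controller attains $\ell^*=0$ almost surely from every initial state, even if it knows the plant.

*Proof.* Let $\psi$ be the staircase function of the symmetric Cantor set with ratio $2^{-1/\alpha}$. It is $\alpha$-Hölder. The cost is locally constant in $x$ outside a null set $E$, which consists of two scaled copies of that Cantor set.

For any arc $J$ and any $\delta\in(0,1)$, the set $E\cap J$ is covered by $c_\alpha\delta^{-\alpha}$ arcs of length $\delta|J|$. A uniform point of $J$ therefore lies in a component of $J\setminus E$ shorter than $\delta|J|$ with probability at most $3c_\alpha\delta^{1-\alpha}$. Integrating this bound, the partition of $J$ into these components has entropy at most $\kappa=3c_\alpha/(1-\alpha)$. This number does not depend on $a$, and we choose $a\ge4e^\kappa$.

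We give the controller extra information, so that $x(k)$ is conditionally uniform on a known arc $J_k$, with $J_0=(0,1)$. Cut $J_k$ at $E$ and at the multiples of $1/a$. After $u(k)$ is chosen, reveal the piece $J_k'$ that contains $x(k)$. This determines the reading. The next state is uniform on $J_{k+1}=aJ_k'+u(k)$, which has length $a|J_k'|\le1$.

The multiples of $1/a$ cut $J_k$ into at most $a|J_k|+2$ parts. By subadditivity of entropy,

$$\mathbb E\log\frac{|J_k|}{|J_k'|}\le\kappa+\mathbb E\log\big(a|J_k|+2\big).$$

Summing over $k$ gives

$$0\ge\mathbb E\log|J_T|\ge-\kappa T-\sum_{k<T}\mathbb E\log\big(|J_k|+2/a\big).$$

By Jensen's inequality, the time average of $\mathbb E|J_k|$ is at least $e^{-\kappa}-2/a\ge e^{-\kappa}/2$. Moreover $\mathbb E\|x(k)\|\ge\mathbb E|J_k|/4$. Summing (2) now gives the claim with $c=e^{-2\kappa}/128$. ∎

### 6.4. Disturbances

From now on $a=4$ and $\psi$ is smooth, so that $I=[-\frac1{16},\frac1{16}]$. We use three facts.

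First, leaving $I$ is expensive. Under perturbations of level $\eta\le1/32$,

$$x(k)\notin I\quad\Longrightarrow\quad\ell(k)+\ell(k+1)\ge2^{-10}. \tag{9}$$

This is clear if $\|x(k)\|\ge1/8$ or $|u(k)|\ge1/32$. Otherwise $\|x(k+1)\|\ge3\|x(k)\|-1/16\ge1/8$.

Second, nothing is learnt inside $I$, where the cost is $u^2$. Suppose that readings are exact. Given the controller's random numbers and the history up to entry, its inputs follow a fixed sequence until the state leaves $I$.

Third, the map $x\mapsto4x+b$ is injective on $I$ and multiplies lengths by $4$. So if $x_{j+1}=4x_j+b_j$ with fixed numbers $b_j$, every Borel set $A$ satisfies

$$\big|\{x_1:\ x_1,\dots,x_{h-1}\in I,\ x_h\in A\}\big|\le4^{1-h}|A|. \tag{10}$$

**Theorem 6.** *Let $g=0$, and add to the state independent disturbances uniform on $[-\eta,\eta]$, with $0<\eta\le1/32$. Every cost-feedback controller, even with exact readings and a known model, satisfies*

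$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\ell(k)\ge\frac c{\log(1/\eta)},$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $h=\lceil\log_4(1/\eta)\rceil$. Condition on all random variables except the disturbance at time $t$. Then $x(t+1)$ has density at most $1/(2\eta)$. By (10) with $A=I$, the states $x(t+1),\dots,x(t+h)$ all lie in $I$ with probability at most $4^{-h}/(4\eta)\le1/4$. By (9), the expected cost of the steps $t+1,\dots,t+h+1$ is at least $2^{-11}$. ∎

### 6.5. Online learning

Finally, we remove the disturbances and let $g$ be unknown.

**Theorem 7.** *For every cost-feedback controller, there is a plant (8), with $g\in C^1$ and $|g|\le1/16$, such that from $x(0)=1/2$, almost surely,*

$$\sum_{k<T}\ell(k)\ge2^{-14}\,\frac T{\log_2T}\qquad\text{for all sufficiently large }T.$$

By Fatou's lemma, the expected regret has at least the same order. In contrast, the state feedback $u=-4x \pmod 1$ brings every such plant to rest in two steps without knowing $g$.

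*Proof.* We draw $g$ at random. Let $\beta(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $\beta(t)=0$ otherwise. Consider the bumps

$$\beta_{j,l}(x)=2^{-j}\beta\big(2^j\|x-l2^{-j}\|\big),\qquad j\ge3,\quad 0\le l<2^j,$$

and retain those that vanish on $I$. Put

$$g=\sum_{j,l}\frac{\theta_{j,l}}{8j^2}\,\beta_{j,l},$$

where the $\theta_{j,l}$ are independent and uniform on $[-1,1]$. At most two bumps of each level are nonzero at any point. The series therefore converges in $C^1$, with $|g'|\le1$ and $|g|\le1/16$. By Fubini's theorem, it suffices to prove the bound almost surely for this random plant.

Let $0=t_0<t_1<\cdots$ be the times at which the state is outside $I$. Let $d_i$ be the distance from $x(t_i)$ to $I\cup\{x(t_0),\dots,x(t_{i-1})\}$, and put $D_i=\log_2(4/d_i)\ge3$. Assume inductively that $t_i<\infty$ and $d_i>0$.

Let $j$ be the least integer with $2^{1-j}\le d_i$, so that $3\le j<D_i$. Take a bump of level $j$ whose centre is nearest to $x(t_i)$. Its value at $x(t_i)$ exceeds $d_i/8$, and it vanishes on $I$ and at all earlier states. Changing its coefficient alters neither the trajectory up to $t_i$ nor the choice of this bump.

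Condition on that trajectory, on the controller's random numbers and on all other coefficients. The selected coefficient is still uniform, so $x(t_i+1)$ has density at most $32D_i^2/d_i$. By (10) with $A=\mathcal X$, the time $t_{i+1}$ is almost surely finite.

The points outside $I$ within distance $\delta$ of $I\cup\{x(t_0),\dots,x(t_i)\}$ have measure at most $2(i+2)\delta$. Hence (10) gives the conditional bound

$$\mathbb P\big(t_{i+1}-t_i=h,\ d_{i+1}\le\delta\big)\le256\,(i+2)\,D_i^2\,4^{-h}\,\delta/d_i .$$

In particular $d_{i+1}>0$ almost surely, which completes the induction.

For $\delta=2^hd_i/(D_i^2(i+2)^3)$, the right-hand side equals $256\cdot2^{-h}(i+2)^{-2}$, which is summable over $h$ and $i$. By the Borel–Cantelli lemma, almost surely, for all large $i$,

$$D_{i+1}+(t_{i+1}-t_i)\le D_i+2\log_2D_i+3\log_2(i+2). \tag{11}$$

This first gives $\sqrt{D_{i+1}}-\sqrt{D_i}\le c\log(i+2)$, and hence $\log_2D_i\le(2+o(1))\log_2i$. Summing (11) then gives

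$$t_i\le(7+o(1))\,i\log_2i .$$

So at least $(1/7-o(1))\,T/\log_2T$ of the times $t_i$ precede $T-1$. By (9), the total cost is at least $2^{-11}$ times their number. ∎

## 7. Conclusion

The question raised in [4] was whether the economic cost alone can support economic control of a plant with an unknown model. For Lipschitz plants on a compact invariant set that satisfy Assumption 2, the answer is affirmative in the sense of average performance, and observability is not needed. If the optimal equilibrium is reachable in finite time, the optimal order of the regret over this class is $T/\log T$, and the optimal order of the average loss under perturbations is $1/\log(1/\eta)$.

The constants depend on the plant and have not been estimated. The controllers make large probing excursions, so they give convergence (Theorem 2) or convergence in time average (Theorem 3), but not Lyapunov stability. Theorems 6 and 7 show that faster rates require further assumptions on the plant.

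## Appendix. A constant rank theorem for Lipschitz maps

For smooth maps, the next lemma is the classical theorem on functional dependence. Level sets of Lipschitz maps are much less regular; see [26] for related results on their connected components.

We use Rademacher's theorem and the area formula [27]. The latter states that $\int_A|\det DF|=\int\#(A\cap F^{-1}(y))\,dy$ for a Lipschitz map $F$ between $n$-dimensional Euclidean spaces and a measurable set $A$. We also use the Poincaré–Miranda theorem [28]: a continuous map $[-1,1]^n\to\mathbb R^n$ has a zero if, for each $i$, its $i$-th component is negative on the face $x_i=-1$ and positive on the face $x_i=1$.

**Lemma A.** *Let $O\subset\mathbb R^n$ be open. Let $\Psi:O\to\mathbb R^r$, $1\le r\le n$, be Lipschitz, with derivative of rank $r$ on a set of positive measure. Let $\mathcal H$ be a countable family of Lipschitz functions on $O$ such that $\operatorname{rank}D(\Psi,h)\le r$ almost everywhere, for each $h\in\mathcal H$. Then there are a compact set $G\subset O$ with $|G|>0$ and a Lipschitz map $\sigma:\Psi(G)\to O$ such that*

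$$h(x)=h\big(\sigma(\Psi(x))\big)\qquad\text{for all }x\in G,\ h\in\mathcal H .$$

*If all the functions are $C^1$, then $G$ can be chosen with nonempty interior.*

No common bound on the Lipschitz constants in $\mathcal H$ is assumed. This is why the oracle is valid for all horizons, even for unstable plants.

*Proof.* Append $n-r$ coordinate functions to $\Psi$ so that the resulting map $F:O\to\mathbb R^n$ has $\det DF\ne0$ on a set of positive measure.

In the $C^1$ case, $F$ maps some compact neighbourhood $G$ diffeomorphically onto a cube. On this cube, each $h\circ F^{-1}$ has zero derivative in the last $n-r$ variables, and the claim follows. We turn to the general case.

*Step 1: $F$ is invertible over most of a cube.* Choose a point $x_0$ at which $F$ has an invertible derivative and which is a Lebesgue point of $|\det DF|$. As $t\to0$, the maps

$$x\mapsto t^{-1}\big[F\big(x_0+t\,DF(x_0)^{-1}x\big)-F(x_0)\big]$$

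converge uniformly to the identity on $Q=[-1,1]^n$. The integrals of their absolute Jacobians over $Q$ converge to $2^n$. These affine changes preserve the hypotheses and the conclusion. For any given $\gamma>0$, we may therefore assume that $Q\subset O$ and

$$\max_{x\in Q}\|F(x)-x\|_\infty<\gamma,\qquad\int_Q|\det DF|<2^n+\gamma .$$

Let $Q'=[-1+\gamma,1-\gamma]^n$, with $\gamma$ so small that $2^n+\gamma-|Q'|<|Q'|/(n+1)$.

By the Poincaré–Miranda theorem, every point of $Q'$ has a preimage in $Q$. By the area formula, the points with more than one preimage have measure less than $|Q'|/(n+1)$. The same formula shows that, for almost every remaining point $y$, the map $F$ has an invertible derivative at the unique preimage $x_y$. By compactness, there is then an integer $i$ with

$$\|F(x)-y\|\ge\|x-x_y\|/i\qquad\text{for all }x\in Q.$$

For fixed $i$, the points $y\in Q'$ with this property form a compact set, and these sets increase with $i$. Taking $i$ large, we obtain a compact set $S\subset Q'$ with

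$$|Q'\setminus S|<|Q'|/(n+1), \tag{12}$$

on which the preimage $x_y$ is unique and Lipschitz in $y$.

*Step 2: constancy along lines.* Fix $j>r$. We claim that, for almost every line $\Lambda$ parallel to the $j$-th axis, each function $y\mapsto h(x_y)$ is constant on $\Lambda\cap S$.

Replace the $j$-th component of $F$ by $h$. The resulting map has $\Psi$ and $h$ among its components, so its Jacobian vanishes almost everywhere. By the area formula, the image of $Q$ under it is null. Put $Z=Q\cap F^{-1}(\Lambda)$. By Fubini's theorem, for almost every $\Lambda$, the set $h(Z)\subset\mathbb R$ is null for all $h\in\mathcal H$. Each $h$ is then constant on every connected subset of $Z$.

Let such a line meet $Q'$, and write it as $\{y:y_i=\bar y_i\text{ for }i\ne j\}$. We show that some component of $Z$ meets both faces $x_j=\pm1$. If not, the compact set $Z$ splits into disjoint compact sets $Z_-$ and $Z_+$, which miss the faces $x_j=1$ and $x_j=-1$ respectively. Choose a continuous function equal to $-1$ on $Z_-\cup\{x_j=-1\}$ and to $1$ on $Z_+\cup\{x_j=1\}$. Apply the Poincaré–Miranda theorem to this function together with $F_i-\bar y_i$, $i\ne j$. It gives a point of $Z$ at which the function vanishes, a contradiction.

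The image of this component under $F$ is a connected subset of $\Lambda$ that contains $\Lambda\cap Q'$. By uniqueness of the preimage, the component contains $x_y$ for every $y\in\Lambda\cap S$. This proves the claim.

*Step 3: from lines to fibres.* Draw $\xi$, $\zeta$ and $\zeta'$ independently and uniformly from the cubes $[-1+\gamma,1-\gamma]^d$ with $d=r$, $n-r$ and $n-r$. Pass from $(\xi,\zeta)$ to $(\xi,\zeta')$ by changing one coordinate at a time. This produces $n-r+1$ points, each uniform in $Q'$.

By (12), all of them lie in $S$ with positive probability. The lines joining consecutive points almost surely satisfy Step 2. Hence, with positive probability, both endpoints lie in $S$ and

$$h\big(x_{(\xi,\zeta)}\big)=h\big(x_{(\xi,\zeta')}\big)\qquad\text{for all }h\in\mathcal H .$$

By Fubini's theorem, we can fix $\zeta'$ so that this holds for all $(\xi,\zeta)$ in a compact set $S'$ of positive measure. Put

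$$G=\{x_y:y\in S'\},\qquad \sigma(\xi)=x_{(\xi,\zeta')}.$$

The set $G$ is compact and $\sigma$ is Lipschitz. Finally, $|G|>0$ because the Lipschitz map $F$ sends $G$ onto $S'$. ∎
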